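\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\zo}{\{0,1\}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Perfectly Private Secret Sharing at High Thresholds\\ with Constant-Size Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error-free threshold secret sharing among $N$ players needs shares of about $\log N$ bits at every nontrivial threshold, even for a one-bit secret. For thresholds close to $N$ this is a theorem of Bogdanov, Guo and Komargodski. The corresponding bound for ramp schemes excludes constant-size shares when the gap between the privacy and reconstruction thresholds is $o(N)$. Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang avoided this barrier by allowing errors in both privacy and reconstruction.

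We show that at high thresholds privacy need not be relaxed at all. Require that any $t$ shares be exactly independent of an $\ell$-bit secret, and that any $r$ shares recover it with error probability $\delta\le1/4$. For the exact threshold $r=t+1$, shares of $O(\ell+\log((N-t)/\delta))$ bits suffice. Thus, for each fixed $\delta$, a bit has a perfectly private $(N-1)$-out-of-$N$ sharing with shares of constant size. When $1\le t\le N-2$ and $\delta=(N-t)^{-c}$ for a constant $c\ge2$, the optimal share length is $\Theta(\ell+\log(N-t))$.

For ramp schemes, ternary shares suffice whenever $N-t\ge C(N-r+\ell+\log(1/\delta))$, where $C$ is an absolute constant. This is optimal up to the constant when $5N/6\le t<r<N$, and the analogous statement for binary shares is false. Our schemes come from the probabilistic method, and we do not give efficient algorithms for them.
\end{abstract}

\section{Introduction}

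A secret sharing scheme \cite{Blakley,Shamir} encodes an $\ell$-bit secret as $N$ shares from an alphabet of size $q$, one for each player. Any $t$ shares should say nothing about the secret, and any $r$ shares should determine it. The scheme is a \emph{threshold} scheme if the gap $g:=r-t$ equals one, and a \emph{ramp} scheme in general. It is \emph{perfect} if both requirements hold without error. Shamir's construction is a perfect threshold scheme whose shares have about $\max\{\ell,\log N\}$ bits. Here $\log$ denotes the binary logarithm.

The term $\ell$ is forced by the information-theoretic bound $\ell\le g\log q$. The term $\log N$ is forced by two further bounds, which hold for perfect schemes with $1<t<r<N$ even when $\ell=1$. The first is due to Kilian and Nisan for threshold schemes and to Cascudo, Cramer and Xing \cite{CCX13} in general:
\begin{equation}\label{eq:KN}
q\ge (N-t+1)/g.
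\end{equation}
It says little when $t$ is close to $N$. That range was settled by Bogdanov, Guo and Komargodski \cite{BGK}, who proved
\begin{equation}\label{eq:BGK}
q\ge (r+1)/g.
\end{equation}
So a perfect scheme over a fixed alphabet has a gap linear in $N$.

Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang \cite{LCGSW} obtained binary shares with an arbitrarily small relative gap $g/N$. They allow a negligible statistical error in privacy and a negligible probability of failure in reconstruction. The first relaxation is the more intrusive one. Perfect privacy holds automatically against adaptive adversaries, and it survives conditioning on any coalition's view, however unlikely. Statistical privacy has neither property, and \cite{LCGSW} needs a separate construction for adaptive adversaries.

This suggests the following question: \emph{if privacy stays perfect and only reconstruction may fail, must the share size still grow with $N/g$?}

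For small $t$, it is folklore that it need not: give each player a random evaluation point in Shamir's scheme. For $t$ close to $N$, the obstacle is (\ref{eq:BGK}), and no random choice of a linear scheme removes it (Remark~\ref{rem:linear}). We show that (\ref{eq:BGK}) nevertheless disappears under any constant reconstruction error. The share size can then be bounded in terms of the number of players \emph{outside} a coalition, however many are inside.

\subsection{Related work}

The constructions of \cite{LCGSW} combine invertible extractors with stochastic affine codes. The same authors later improved the rate against adaptive adversaries \cite{LCGSW2}. Both papers allow a privacy error.

Perfect privacy with imperfect reconstruction is the model of bounded indistinguishability, studied by Bogdanov, Ishai, Viola and Williamson \cite{BIVW16} with an emphasis on the complexity of reconstruction. When the share distributions are symmetric under permutations of the players, privacy is known to extend approximately to larger coalitions \cite{BMTW19,Wil26}.

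The case $r=N$ corresponds to the wiretap channel II \cite{OW84} and to all-or-nothing transforms. Dodis, Sahai and Smith \cite{DSS01} proved a Plotkin-type limit on the fraction of a perfect transform that may be exposed. With a small leakage, the capacity of the wiretap channel II is known under semantic security; see Goldfeld, Cuff and Permuter \cite{GCP16}, whose proof uses soft covering. We also use a random codebook and a second-moment covering estimate, but we need the leakage to be exactly zero. Our result has the flavour of approximate quantum error correction \cite{CGS05}, where a small decoding error also defeats a bound for exact codes.

In analytic terms, perfect privacy says that the difference of two share distributions has no low-degree Fourier coefficients. The proof of (\ref{eq:BGK}) is an $L_2$ estimate for such functions, and our results show that it has no $L_1$ counterpart. A related failure of an $L_2$ estimate, on the binary cube and for $1<p<2$, is the recent counterexample \cite{Heat26} to the heat-smoothing conjecture of Mendel and Naor \cite{MN14}. We do not use that result.

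\subsection{Our contributions}

Throughout, $\delta\in(0,1/4]$ is the reconstruction error. It is taken over the dealer's randomness, for each fixed secret and each fixed set of $r$ players.

\begin{theorem}[summary of Lemma~\ref{lem:lower}, Corollaries~\ref{cor:ramp} and~\ref{cor:ternary}, Theorem~\ref{th:threshold} and Corollary~\ref{cor:tight}]\label{th:main}
Let $0\le t<r\le N$ and $k=\ell+\log(1/\delta)$. Perfectly private schemes with the following parameters exist.
\begin{enumerate}
\item If $r=t+1$, shares of $O(\ell+\log((N-t)/\delta))$ bits suffice. If also $1\le t\le N-2$ and $\delta=(N-t)^{-c}$ for a constant $c\ge2$, the optimal share length is $\Theta(\ell+\log(N-t))$.
\item In general, with $\kappa=(N-t)/g$, shares of $O(\kappa(\log(2\kappa)+k/g))$ bits suffice.
\item There is an absolute constant $C$ such that ternary shares suffice whenever $N-t\ge C(N-r+k)$. Conversely, every ternary scheme with $5N/6\le t<r<N$ has $N-t=\Omega(N-r+k)$.
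\end{enumerate}
\end{theorem}

None of these upper bounds grows with $N$ when $N-t$ is fixed. For example, a perfect $(N-1)$-out-of-$N$ scheme needs an alphabet of size at least $N$, by (\ref{eq:BGK}). By part~1, a perfectly private one that fails with probability $10^{-9}$ exists over a single alphabet for all $N$. At the error level in part~1, the Kilian--Nisan bound (\ref{eq:KN}) gives the right order of the share length for all nontrivial thresholds.

Part~3 concerns the setting of \cite{LCGSW}: a fixed alphabet, a long secret and a negligible error. For every gap $g\le N/2$ above a constant, it gives ternary schemes with
\[
N-r=\Theta(g),\qquad \ell=\Omega(g),\qquad \delta=2^{-\Omega(g)}.
\]
The secret length is within a constant factor of the information-theoretic bound. Privacy is perfect, and hence holds against adaptive adversaries. The gap may be $\gamma N$ for an arbitrarily small $\gamma$, or as small as $\omega(\log N)$, and the error is still negligible in $N$. In the same way, the ternary wiretap channel II with read fraction $\tau<1$ admits rate $\Omega(1-\tau)$ with zero leakage and vanishing error.

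Three is the smallest alphabet size for which part~3 holds, since binary shares with $\delta\le1/10$ require $N-t>\sqrt{N(N-r)}-9\sqrt N$ (Lemma~\ref{lem:binary}).

The results have two limitations. They are existence results, and the sharing distributions are described by tables of exponential size. They also beat the bounds for perfect schemes only when $N-t$ is small compared with $N$.

\subsection{Our approach and techniques}

We start from a simple scheme that is only statistically private. Each secret is assigned many random centres in $\ZZ_q^N$. The dealer picks one of them and outputs a random point on a Hamming sphere around it. If the spheres together are sparse, the secret can be recovered despite erasures. The task is to make the $t$-wise marginals exactly equal while changing each distribution only a little in $L_1$.

To do this, we extend the indicator of a sphere to a signed function whose $t$-wise marginals all vanish. The extension is an exponential in the distance from the centre, multiplied by a polynomial of degree less than $N-t$. Its correction to the indicator is large in both $L_1$ and $L_2$. However, the part inside the sphere has small $L_1$ norm, and the part outside has small $L_2$ norm.

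When we sum over random centres, the inner parts are controlled by the triangle inequality, and the outer parts cancel down to nearly a constant. This use of two norms is the classical behaviour of sums of independent random variables \cite{Rosenthal,JS89}. Finally, one small measure, added to the distributions of all the secrets, removes the negative values without affecting privacy.

The exponential costs no degree, and it changes by a factor of $q-1$ from one sphere to the next. This factor separates the $L_1$ and $L_2$ estimates, which is why the method needs $q\ge3$.

For exact thresholds, we divide the players into random groups and run Shamir's scheme across the groups. This leaks only when two absent players are in the same group. In that case we hide the secret with a key that can be recovered when one member of the group is absent, but is perfectly hidden when two are.

\subsection{Organization of the paper}

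Section~\ref{sec:pre} prepares the functions used in the constructions. Section~\ref{sec:model} defines the model and gives the lower bounds. Ramp schemes are constructed in Section~\ref{sec:ramp}, and threshold schemes in Section~\ref{sec:threshold}. Section~\ref{sec:conclusion} lists open problems. Two proofs are deferred to the appendices.

\section{Preliminaries and definitions}\label{sec:pre}

For $x\in\ZZ_q^N$, let $|x|$ be its number of nonzero coordinates, and let $x_R$ be its restriction to $R\subseteq[N]$. For $S\subseteq\ZZ_q^N$, write $S_R=\{x_R:x\in S\}$. All norms and inner products are unnormalized, so $\|f\|_1=\sum_x|f(x)|$ and $\|f\|_2^2=\sum_xf(x)^2$.

\begin{definition}
Let $1\le d\le N$. A function $f\colon\ZZ_q^N\to\RR$ is \emph{$d$-null} if summing it over any $d$ coordinates, with the others fixed arbitrarily, gives zero.
\end{definition}

Translates and linear combinations of $d$-null functions are $d$-null. Two distributions have the same marginals on all sets of $N-d$ coordinates exactly when their difference is $d$-null.

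\begin{lemma}\label{lem:sphere}
Let $0<\omega<1$, and let $P$ be a real polynomial of degree less than $d$ with $P(0)=1$. Put
\[
h=\left\lfloor\frac{\omega(N+1)}{1+\omega}\right\rfloor,\qquad S=\{x\in\ZZ_q^N:|x|=h\}.
\]
Then $h\le\omega N$, and there is a $d$-null function $\varphi=\one_S+\varphi_1+\varphi_2$ with
\begin{equation}\label{eq:sphere}
\frac{\|\varphi_1\|_1}{|S|}\le\sum_{u\ge1}\omega^u|P(u)|,\qquad
\frac{\|\varphi_2\|_2^2}{|S|}\le\sum_{u\ge1}\frac{P(-u)^2}{(\omega(q-1))^{u}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $Q=q-1$, and define
\[
\varphi(x)=(-Q)^uP(u),\qquad\text{where } u=h-|x|.
\]
Fix all but $d$ coordinates, and let $u_0$ be the value of $u$ when the $d$ free coordinates are zero. The sum of $\varphi$ over the free coordinates is
\[
\sum_{j=0}^d\binom djQ^j(-Q)^{u_0-j}P(u_0-j)=(-Q)^{u_0}\sum_{j=0}^d(-1)^j\binom djP(u_0-j).
\]
This is a $d$th difference of $P$, so it vanishes.

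The choice of $h$ gives $h\le\omega(N+1-h)$ and $h+1>\omega(N-h)$. The first inequality implies $h\le\omega N$. Together they show that $h$ maximizes the log-concave sequence $\binom Nj\omega^j$. Hence, for every integer $u$, the number of points of weight $h-u$ is at most $|S|(\omega/Q)^u$. Let $\varphi_1$ and $\varphi_2$ be the restrictions of $\varphi$ to $|x|<h$ and to $|x|>h$. Summing over the weights gives (\ref{eq:sphere}).
\end{proof}

For $q=3$ we need a polynomial that is very small at nonzero integers near the origin and grows only at a small exponential rate. The next lemma is a version of a classical feature of approximation with the weight $e^{-|x|}$ \cite{FGR78}. Appendix~\ref{apdx:poly} contains a full proof; we make no attempt to optimize the constant.

\begin{lemma}\label{lem:poly}
For every integer $w\ge1$, there is a real polynomial $P$ of degree less than $2^{2001}w$ such that $P(0)=1$ and $|P(u)|\le e^{-w+|u|/10}$ for all nonzero integers $u$.
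\end{lemma}

\section{Perfectly private secret sharing schemes}\label{sec:model}

\begin{definition}\label{def:scheme}
Let $0\le t<r\le N$, $\ell\ge1$ and $0<\delta\le1/4$. A \emph{$(t,r,\delta)$-scheme} for $\ell$-bit secrets is a family of distributions $\mu_s$ on $\ZZ_q^N$, indexed by $s\in\zo^\ell$, with two properties.
\begin{itemize}
\item Perfect privacy: for every $T\subseteq[N]$ with $|T|\le t$, the marginal of $\mu_s$ on $T$ does not depend on $s$.
\item Reconstruction: for every $R\subseteq[N]$ with $|R|\ge r$, there is a function $\mathsf{Recst}_R$ such that, for every $s$,
\[
\Pr_{X\sim\mu_s}[\mathsf{Recst}_R(X_R)\ne s]\le\delta.
\]
\end{itemize}
The \emph{share length} is $\log q$.
\end{definition}

There is no setup and no public randomness. We use the notation
\[
d=N-t,\qquad m=N-r,\qquad g=d-m,\qquad k=\ell+\log(1/\delta).
\]
So the secret is hidden when $d$ shares are missing and is recoverable when $m$ are missing.

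We first record the lower bounds. Part~(b) adapts the Kilian--Nisan argument, and part~(c) adapts the $L_2$ argument of \cite{BGK}. Part~(c) shows that (\ref{eq:BGK}) persists in a weak form when the error is sufficiently small.

\begin{lemma}\label{lem:lower}
Every $(t,r,\delta)$-scheme satisfies the following.
\begin{enumerate}
\item[(a)] $\ell\le g\log q+1$.
\item[(b)] If $g=1$ and $t\ge1$, then $q\ge\frac12\min\{d+1,\delta^{-1/2}\}$.
\item[(c)] If $m\ge1$ and $N\ge2qd$, then $\delta\ge\frac14q^{-2qd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $T\subseteq R$ of sizes $t$ and $r$, and let $\mu^T$ be the common marginal on $T$. Under any secret, a string $x_R$ has probability at most $\mu^T(x_T)$. Summing the probability of correct reconstruction over the secrets gives
\[
2^\ell(1-\delta)\le\sum_{x_R}\mu^T(x_T)=q^g.
\]

For the other parts, fix two distinct secrets, called $0$ and $1$, and a set $B$ with $|B|\le t$. Draw the shares on $B$ from their common marginal. Complete them independently to $X\sim\mu_0$ and $Y\sim\mu_1$. If $X_R=Y_R$, then $\mathsf{Recst}_R$ is wrong on at least one of $X$ and $Y$. Therefore
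\begin{equation}\label{eq:collision}
\Pr[X_R=Y_R]\le2\delta\qquad\text{whenever }|R|\ge r.
\end{equation}

For (b), take $|B|=t-1$ and $n=d+1$, and suppose that $q\le n/2$. Given the shares on $B$, the variables $X_i$ and $Y_i$ are independent and identically distributed for each $i\notin B$. They agree with probability at least $1/q$. The number $Z$ of agreements outside $B$ thus has $\EE Z\ge n/q\ge2$. By convexity, $\EE[Z(Z-1)]\ge n^2/(2q^2)$. By (\ref{eq:collision}), this expectation is at most $2\delta n^2$. Hence $q\ge\delta^{-1/2}/2$.

For (c), take $n=2qd$ and $B=[N]\setminus[n]$. Fix the shares on $B$, and let $p_0,p_1$ be the conditional distributions on $\ZZ_q^n$. Their difference $f$ is $d$-null.

Let $E_i$ be the operator that averages over coordinate $i$. These operators are commuting orthogonal projections, and any product of $d$ distinct ones annihilates $f$. Decomposing $f$ into joint eigenspaces gives $\sum_i\|E_if\|_2^2\le d\|f\|_2^2$.

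Let $p_b^i$ be the marginal of $p_b$ with coordinate $i$ removed, and put $V=\|p_0\|_2^2+\|p_1\|_2^2\ge2q^{-n}$. Nonnegativity gives $\|p_b^i\|_2\ge\|p_b\|_2$ and $\|f\|_2^2\le V$. Consequently,
\[
nV-2\sum_i\langle p_0^i,p_1^i\rangle
\le\sum_i\|p_0^i-p_1^i\|_2^2
=q\sum_i\|E_if\|_2^2\le nV/2.
\]
The average of $\langle p_0^i,p_1^i\rangle$ over $i$ is therefore at least $q^{-n}/2$. Now average over the shares on $B$ and apply (\ref{eq:collision}) with $R=[N]\setminus\{i\}$.
\end{proof}

Binary shares obey a much stronger restriction, proved in Appendix~\ref{apdx:binary}.

\begin{lemma}\label{lem:binary}
If $q=2$ and $\delta\le1/10$, then $d>\sqrt{Nm}-9\sqrt N$.
\end{lemma}

\begin{remark}\label{rem:linear}
Suppose that the dealer draws a linear scheme over $\FF_q$ at random and announces the choice, with the secret and each share being one field element. Perfect privacy forces every possible choice to be $t$-private. Fix a choice and $t+2$ players. The coefficient vectors that recover the secret from their shares form an affine space, possibly empty, in which no vector has two zero entries. Such a space has dimension at most one. So at most $q$ of the $t+2$ subsets of size $t+1$ recover the secret, and the others learn nothing. For $r=t+1<N$ and $\delta\le1/4$, this forces $q\ge(t+2)/2$.
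\end{remark}

\section{Ramp secret sharing with constant-size shares}\label{sec:ramp}

The following theorem turns a single $d$-null function into a scheme.

\begin{theorem}\label{th:generic}
Let $\Lambda=2^{\ell+5}/\delta$. Suppose that $S\subseteq\ZZ_q^N$ is nonempty and that $\varphi=\one_S+\varphi_1+\varphi_2$ is $d$-null, where
\begin{equation}\label{eq:conditions}
\|\varphi_1\|_1\le\frac{|S|}{\Lambda},\qquad
\|\varphi_2\|_2^2\le\frac{|S|}{q^m\Lambda^3},\qquad
|S|\le\frac{q^{N-m}}{\Lambda^2\binom Nm}.
\end{equation}
Then there is an $(N-d,N-m,\delta)$-scheme for $\ell$-bit secrets over $\ZZ_q$.
\end{theorem}

\begin{proof}
Put $K=2^\ell$ and $\eta=\delta/4$, so that $\Lambda=8K/\eta$. Let
\[
M=\left\lfloor\frac{\eta q^{N-m}}{K|S|}\right\rfloor,\qquad \theta=\frac{M|S|}{q^N}.
\]
By the third condition in (\ref{eq:conditions}), the number inside the floor is at least $64K\binom Nm/\eta$. Hence
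\begin{equation}\label{eq:M}
M\ge\frac{32K}{\eta}\binom Nm,\qquad \frac{\eta}{2Kq^m}\le\theta\le\frac{\eta}{Kq^m}.
\end{equation}
Choose independent uniform centres $y_{s,i}\in\ZZ_q^N$, for $s\in\zo^\ell$ and $i\in[M]$. Let $c=q^{-N}\sum_x\varphi_2(x)$, and define
\[
\pi_s(x)=\frac1{M|S|}\sum_{i=1}^M\one_S(x-y_{s,i}),\qquad
\nu_s(x)=\frac1{M|S|}\sum_{i=1}^M\bigl(\varphi(x-y_{s,i})-c\bigr).
\]
Each $\pi_s$ is a probability distribution. Each $\nu_s$ is a $d$-null function minus the constant $c/|S|$. So the signed measures $\nu_s$ all have the same $t$-wise marginals and the same total mass.

\medskip\noindent\emph{Step 1: $\nu_s$ is close to $\pi_s$.}
For fixed $x$, the variables $\varphi_2(x-y_{s,i})-c$ are independent, with mean zero and variance at most $q^{-N}\|\varphi_2\|_2^2$. Apply Cauchy--Schwarz to their sum, and the triangle inequality to the translates of $\varphi_1$. This gives
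\[
\EE\|\nu_s-\pi_s\|_1
\le\frac{\|\varphi_1\|_1}{|S|}+\sqrt{\frac{\|\varphi_2\|_2^2}{\theta|S|}}
\le\frac1\Lambda+\sqrt{\frac{2K}{\eta\Lambda^3}}
\le\frac2\Lambda .
\]
Define the nonnegative function
\[
\xi(x)=\sum_s|\nu_s(x)-\pi_s(x)|.
\]
Then $\EE\|\xi\|_1\le2K/\Lambda=\eta/4$, so $\|\xi\|_1\le\eta$ with probability at least $3/4$.

\medskip\noindent\emph{Step 2: the distributions $\pi_s$ can be decoded.}
For $|R|=r$, let $\mathsf{Recst}_R(x_R)$ be any secret $s$ for which $x_R\in(y_{s,i}+S)_R$ for some $i$. Its value is arbitrary if there is no such secret. Larger sets use any $r$ of their shares.

For $v\in\ZZ_q^N$, let $a_R(v)$ be the fraction of $z\in S$ with $(v+z)_R\in S_R$. By the union bound, the decoding error under $\pi_s$ is at most $Z_{s,R}/M$, where
\[
Z_{s,R}=\sum_{i=1}^M\ \sum_{s'\ne s}\ \sum_{i'=1}^M a_R(y_{s,i}-y_{s',i'}).
\]
For uniform $v$, we have $\EE a_R(v)=|S_R|/q^r\le|S|q^{m-N}$. Thus $\EE Z_{s,R}\le MK\theta q^m\le M\eta$.

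Two distinct differences in the sum have at most one centre in common, so they are independent. The summands also lie in $[0,1]$, so the variance of $Z_{s,R}$ is at most $M\eta$. Chebyshev's inequality gives
\[
\Pr[Z_{s,R}>2M\eta]\le\frac1{M\eta}.
\]
There are $K\binom Nm$ pairs $(s,R)$. By (\ref{eq:M}), with probability at least $31/32$, all the decoding errors are at most $2\eta$.

\medskip\noindent\emph{Step 3: removing the negative values.}
Fix centres for which the conclusions of both steps hold. We have $\nu_s+\xi\ge\pi_s\ge0$ pointwise. The total mass $W$ of $\nu_s+\xi$ is independent of $s$, and $1\le W\le1+2\eta$. Define
\[
\mu_s=(\nu_s+\xi)/W.
\]
These are probability distributions. Since $\xi$ and $W$ are the same for all secrets, their $t$-wise marginals are identical. Moreover, $\mu_s$ is the sum of $\pi_s/W$ and a nonnegative measure of mass $1-1/W\le2\eta$. Its decoding error is therefore at most $4\eta=\delta$.
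\end{proof}

We apply the theorem with two choices of polynomial. The first works for every gap, including $g=1$.

\begin{corollary}\label{cor:ramp}
For all parameters in Definition~\ref{def:scheme}, there is a $(t,r,\delta)$-scheme with share length
\[
O\!\left(\frac dg\left(\log\frac{2d}{g}+\frac kg\right)\right).
\]
In particular, for every $N\ge2$ there is an $(N-2,N-1,\delta)$-scheme with share length $O(k)$.
\end{corollary}

\begin{proof}
Suppose first that $N\ge2d$. Let $A=\lceil g/2\rceil$ and $B=d+1-A$, so that $B\ge m+g/2$. Take
\[
P(u)=\prod_{j=1}^{A-1}\Bigl(1-\frac uj\Bigr)\prod_{j=1}^{B-1}\Bigl(1+\frac uj\Bigr).
\]
This polynomial has degree $d-1$, satisfies $P(0)=1$, and vanishes at the nonzero integers strictly between $-B$ and $A$. Put $L=18d/g$. For integers $u\ge A\ge g/2$,
\[
|P(u)|=\binom{u-1}{A-1}\binom{u+B-1}{u}
\le2^u\binom{u+d}{u}
\le\bigl(6(1+d/u)\bigr)^u\le L^u.
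\]
Exchanging $A$ and $B$ gives $|P(-u)|\le L^u$ for $u\ge B$. Now set
\[
\Gamma=(2\Lambda)^{2/g},\qquad \omega=\frac1{2L\Gamma},\qquad Y=4L^3\Gamma,\qquad q=\bigl\lceil Y^{2d/g}\,\Gamma^3\bigr\rceil .
\]
Since $\log\Gamma=O(k/g)$, the share length is as claimed. We check (\ref{eq:conditions}) for the function in Lemma~\ref{lem:sphere}. First,
\[
\frac{\|\varphi_1\|_1}{|S|}\le\sum_{u\ge A}(2\Gamma)^{-u}\le2\Gamma^{-g/2}=\frac1\Lambda .
\]
Second, $L^2/(\omega(q-1))\le Y/q\le1/2$ and $q^{g/2}\ge Y^d(2\Lambda)^3$. Therefore
\[
\frac{\|\varphi_2\|_2^2}{|S|}\le\sum_{u\ge B}(Y/q)^u\le2(Y/q)^{m+g/2}\le\frac1{q^m\Lambda^3}.
\]
Third, $h\le N/36$, $q\ge256$ and $q^m\Lambda^2\le q^d\le q^{N/2}$. Hence
\[
|S|\binom Nm q^m\Lambda^2\le4^Nq^{N/36}q^{N/2}\le q^N .
\]
Theorem~\ref{th:generic} now gives the scheme.

If $N<2d$, the standard random linear scheme (cf.\ \cite{CCGHV}) suffices. Let $a=\lceil g/3\rceil$, $n=t+2a-1$ and $q=2^{\lceil\max\{N+3,\ell\}/a\rceil}$. The dealer writes the secret in the first $a$ coordinates of $z\in\FF_q^n$ and chooses the others uniformly. Player $i$ receives $\langle v_i,z\rangle$, for a fixed vector $v_i\in\FF_q^n$.

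Choose the $v_i$ independently and uniformly. Any given $t$ of them are linearly independent on the last $t+a-1$ coordinates, except with probability at most $2q^{-a}$. Any given $r$ of them span $\FF_q^n$, except with probability at most $2q^{n-1-r}\le2q^{-a}$. Since $2^{N+2}q^{-a}<1$, some choice gives a perfect scheme. Its share length is $O((d+\ell)/g)$.
\end{proof}

The second choice reduces the alphabet to three symbols.

\begin{corollary}\label{cor:ternary}
There is an absolute constant $C$ such that a $(t,r,\delta)$-scheme with $q=3$ exists whenever $d\ge C(m+k)$. Conversely, every scheme with $q=3$, $m\ge1$ and $N\ge6d$ has $d=\Omega(m+k)$.
\end{corollary}

\begin{proof}
Let $w=\lceil m+2\ln\Lambda+2\rceil=O(m+k)$, and take $P$ from Lemma~\ref{lem:poly}. For large enough $C$, its degree is less than $d$. Apply Lemma~\ref{lem:sphere} with $q=3$ and $\omega=0.7$. Since $0.7e^{0.1}<0.8$ and $e^{0.2}/1.4<7/8$, we obtain
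\[
\frac{\|\varphi_1\|_1}{|S|}\le4e^{-w}\le\frac1\Lambda,\qquad
\frac{\|\varphi_2\|_2^2}{|S|}\le7e^{-2w}\le\frac1{3^m\Lambda^3}.
\]
Also $h\le0.42(N+1)$, so $|S|\le2^{N+h}\le2\cdot3^N2^{-0.16N}$. The remaining condition in (\ref{eq:conditions}) thus follows from
\[
2\cdot3^m\Lambda^2\binom Nm\le2^{0.16N}.
\]
This holds for large enough $C$, because $m+k\le N/C$ and $\Lambda=2^{k+5}$. Theorem~\ref{th:generic} gives the scheme.

For the converse, we have $m<d$. Parts (a) and (c) of Lemma~\ref{lem:lower} give $\ell\le d\log3+1$ and $\log(1/\delta)\le6d\log3+2$.
\end{proof}

\section{Threshold secret sharing}\label{sec:threshold}

For $g=1$, Corollary~\ref{cor:ramp} gives shares of $O(d(\log(2d)+k))$ bits. We now make the dependence on $d$ logarithmic, using only the case $d=2$ of that corollary.

\begin{theorem}\label{th:threshold}
For all $0\le t<N$, $\ell\ge1$ and $0<\delta\le1/4$, there is a $(t,t+1,\delta)$-scheme with share length $O(\ell+\log((N-t)/\delta))$.
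\end{theorem}

\begin{proof}
Here $d=m+1$. If $m=0$, use additive sharing. Otherwise let $n=\lceil m^2/\delta\rceil$, which exceeds $m$. If $N\le2n$, Shamir's scheme already has the required share length.

So assume $N>2n$. Fix $n$ group sizes, each equal to $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$, with sum $N$. To share $s$, the dealer proceeds as follows.
\begin{enumerate}
\item Partition the players uniformly at random into numbered groups of these sizes. Order each group by the players' indices. Give each player the number of its group and the parity of its rank in that group.
\item Choose uniform $s_0,s_1,\dots,s_n\in\zo^\ell$ subject to $s_0\oplus s_1\oplus\dots\oplus s_n=s$.
\item Share $s_0$ into $n$ pieces by Shamir's scheme with reconstruction threshold $n-m$. Share the $j$th piece additively among the members of group $j$.
\item For $j=1,\dots,n$, share $s_j$ among the members of group $j$ using Corollary~\ref{cor:ramp}. Choose the parameters so that $s_j$ is perfectly hidden if two members are absent, and is recovered with error at most $\delta/(2n)$ if at most one is absent.
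\end{enumerate}
All these sharings use independent randomness. The total share length is $O(\ell+\log(n/\delta))$, as required.

\medskip\noindent\emph{Privacy.}
Fix a coalition that omits at least $m+1$ players. Condition on the partition, which is independent of the secret.

Suppose that some group $j$ has two or more absent members. Then the distribution of the coalition's shares from step~4 in that group does not depend on $s_j$. Otherwise, at least $m+1$ groups have an absent member. The additive shares in those groups are uniform, so the coalition's shares from step~3 depend on at most $n-m-1$ Shamir pieces. Their distribution does not depend on $s_0$.

In both cases the whole view is a fixed randomized function of only $n$ of the strings $s_0,\dots,s_n$. Any $n$ of these strings are jointly uniform for every secret. Hence privacy is perfect.

\medskip\noindent\emph{Reconstruction.}
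Fix a set of $m$ absent players. Two given players are in the same group with probability at most
\[
\frac{\lceil N/n\rceil-1}{N-1}\le\frac1n .
\]
So the absent players lie in distinct groups, except with probability at most $m^2/(2n)\le\delta/2$. Condition on such a partition.

The group numbers and the known group sizes show which groups are incomplete. In an incomplete group, list the present members in order. The absent rank is the first position whose parity differs from the one stored by the member in that position. If there is no such position, it is the last rank.

The players can therefore run every decoder from step~4. They recover $s_1,\dots,s_n$, except with probability at most $\delta/2$. The $n-m$ complete groups recover their Shamir pieces, and hence $s_0$. The total error is at most $\delta$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $c\ge2$, and let $1\le t\le N-2$ and $\delta=(N-t)^{-c}$. The minimum share length of a $(t,t+1,\delta)$-scheme for $\ell$-bit secrets is $\Theta(\ell+\log(N-t))$, with constants depending only on $c$.
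\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:threshold}. Reconstruction requires $q\ge2$. Parts (a) and (b) of Lemma~\ref{lem:lower} give $\log q\ge\ell-1$ and $q\ge(N-t)/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The lower bound (\ref{eq:BGK}) does not survive a small reconstruction error, even when privacy remains perfect. At high thresholds, the share length can be independent of the number of players, both for ramp schemes and for exact thresholds. For ramp schemes, three symbols suffice and two do not.

Three questions remain open here. The first is to attain these parameters with polynomial-time sharing and reconstruction. The second is whether the term $\log(N-t)$ in Theorem~\ref{th:threshold} is needed for constant $\delta$; the main case is $t=N/2$. The third is the dependence on the error for $(N-1)$-out-of-$N$ sharing of a bit. For large $N$, our upper bound is $O(\log(1/\delta))$, while Lemma~\ref{lem:lower}(c) gives only $\Omega(\log\log(1/\delta))$.

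\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{apdx:poly}

\begin{proof}
Let $J=2000$ and $D_j=2^jw$ for $1\le j\le J$. Let $T_j$ be the Taylor polynomial of $\exp$ of degree $D_j-1$, and put $F(x)=\prod_jT_j(ix)$. Its degree is less than $2^{2001}w$.

For real $x$, write $y=e^2|x|$. Taylor's theorem gives
\[
|T_j(ix)-e^{ix}|\le\frac{|x|^{D_j}}{D_j!}\le\Bigl(\frac{y}{eD_j}\Bigr)^{D_j}=:\varepsilon_j,
\]
and therefore $|F(x)-e^{iJx}|\le\prod_j(1+\varepsilon_j)-1$.

The indices with $D_j\ge y$ contribute at most $\sum_{j\ge1}e^{-2^jw}\le e^{-w}/2$ to $\sum_j\ln(1+\varepsilon_j)$. For an index with $D_j<y$,
\[
\ln(1+\varepsilon_j)\le D_j\bigl(1+\ln(y/D_j)\bigr)\le2\sqrt{yD_j}.
\]
These last bounds form a geometric series with sum at most $7y$.

If $y\le2w$, no index has $D_j<y$, and the error is at most $\exp(e^{-w}/2)-1\le e^{-w}$. If $y>2w$, then $y\ge w+1$, and the error is at most $e^{7y+1}\le e^{8y-w}$. In both cases,
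\begin{equation}\label{eq:F}
|F(x)-e^{iJx}|\le e^{-w+8e^2|x|}.
\end{equation}
Define
\[
P(u)=\frac1{2\pi}\int_{-\pi}^{\pi}F(\theta u/J)\,d\theta .
\]
This polynomial has real coefficients because $F(-x)=\overline{F(x)}$ for real $x$, and $P(0)=1$. For a nonzero integer $u$, the integral of $e^{i\theta u}$ vanishes. The required bound follows from (\ref{eq:F}), since $8e^2\pi/J<1/10$.
\end{proof}

\section{Proof of Lemma~\ref{lem:binary}}\label{apdx:binary}

The proof uses a product version of the state in van Dam's oracle interrogation algorithm \cite{vanDam}, together with the polynomial method \cite{BBCMW}. The link between perfect privacy and quantum queries to the shares appears in \cite{DFNS}. We need only real linear algebra.

\begin{proof}
We may assume $m>81$. Put $c=(\sqrt m-5)/\sqrt N$, and erase each share independently with probability $c^2$. The number of erasures has mean $(\sqrt m-5)^2$ and variance at most its mean. By Chebyshev's inequality, it exceeds $m$ with probability at most $1/100$.

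Label two distinct secrets by $\sigma=\pm1$. Reconstruction gives a function $f\colon\{0,1,?\}^N\to\{\pm1\}$ that recovers either label from the partly erased shares with error at most $0.11$.

Let $\alpha=(1-c)/2$. For $b\in\zo$, define the unit vector
\[
\psi_b=\bigl(\sqrt{1-\alpha},\,(-1)^b\sqrt\alpha\bigr),
\]
so that $\langle\psi_0,\psi_1\rangle=c$. Define the symmetric matrices
\[
M_b=I-\psi_{1-b}\psi_{1-b}^{\mathsf T},\qquad M_?=I-M_0-M_1.
\]
Then $M_{1-b}\psi_b=0$. The vectors $M_b\psi_b=\psi_b-c\psi_{1-b}$ and $M_?\psi_b=c\psi_{1-b}$ are orthogonal, with squared norms $1-c^2$ and $c^2$.

Write $\psi_x=\bigotimes_i\psi_{x_i}$ and $M_y=\bigotimes_iM_{y_i}$. For fixed $x$, the vectors $M_y\psi_x$ are orthogonal and sum to $\psi_x$. The squared norm of $M_y\psi_x$ is the probability that the erasures turn $x$ into $y$. So the symmetric matrix $H=\sum_yf(y)M_y$ satisfies
\[
\|H\psi_x-\sigma\psi_x\|_2^2=4\Pr[f(y)\ne\sigma\mid x].
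\]
Let $G=\operatorname{sign}(H)$, with $\operatorname{sign}(0)=1$. For real $\lambda$, we have $|\operatorname{sign}(\lambda)-\sigma|\le2|\lambda-\sigma|$. The spectral theorem therefore gives
\[
2-2\sigma\langle\psi_x,G\psi_x\rangle=\|G\psi_x-\sigma\psi_x\|_2^2\le16\Pr[f(y)\ne\sigma\mid x].
\]
Averaging over $x\sim\mu_\sigma$, we obtain
\begin{equation}\label{eq:advantage}
\sigma\,\EE_{x\sim\mu_\sigma}\langle\psi_x,G\psi_x\rangle\ge0.12 .
\end{equation}

The coordinate of $\psi_x$ indexed by $z\in\zo^N$ is $(1-\alpha)^{(N-|z|)/2}\alpha^{|z|/2}(-1)^{x\cdot z}$. Let $\Pi$ be the projection onto the coordinates with $|z|\le t/2$. Then
\[
p(x)=\langle\Pi\psi_x,G\Pi\psi_x\rangle
\]
is a linear combination of functions of at most $t$ shares. By perfect privacy, it has the same expectation under both secrets.

Suppose that $t/2\ge\alpha N+2\sqrt N$. Hoeffding's inequality gives $\|\psi_x-\Pi\psi_x\|_2^2\le e^{-8}$. Since $G$ has operator norm one, $p(x)$ differs from $\langle\psi_x,G\psi_x\rangle$ by at most $2e^{-4}<0.12$. By (\ref{eq:advantage}), the two expectations of $p$ then have opposite signs, which is a contradiction.

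Hence $t<(1-c)N+4\sqrt N$, that is, $d>\sqrt{Nm}-9\sqrt N$.
\end{proof}

\end{document}
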